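# An Asymptotically Exact Lower Bound for the Discrepancy of Mixed-Level Column Augmented Designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: A column augmented design continues a completed experiment with new runs and new three-level factors. Yang, Zhou and Zhang bounded its squared wrap-around $L_2$-discrepancy (WD) from below in terms of the WD of the initial design. We show that the ratio of their bound to the true minimum can tend to $1/4$, and that no bound using only this information is asymptotically exact for all initial designs. We then give a lower bound, defined by a convex program, that is asymptotically exact. If the new runs are balanced in the initial factors, its ratio to the minimum tends to one as the number of new runs or of factors grows, uniformly over all initial designs with two- and three-level factors. For balanced initial designs and new columns balanced on two levels, where the earlier bound holds, we also obtain an explicit bound. It is never smaller than the earlier one, and it is attained by an infinite family of designs for which the earlier one is not.

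## 1 Introduction

When runs are costly, an experiment is usually carried out in stages. The first analysis may show that a factor which was held fixed deserves study, so the next stage must add both runs and factors. If the model is unknown, it is natural to make the combined design as uniform as possible, for example under the wrap-around $L_2$-discrepancy of Hickernell [9]. Such designs are found by heuristic search, and a lower bound is needed to tell how much room for improvement remains.

Yang, Zhou and X.-R. Zhang [15] studied augmented uniform designs with additional runs and two-level factors. Yang, Zhou and A. Zhang [14] treated mixed-level initial designs with additional three-level factors. Their Theorem 1 is the closest earlier result to ours. It applies Jensen's inequality to the coincidence numbers of the runs, and the initial design enters only through its WD. Later work includes $q$-level augmented designs [11] and sequential search algorithms [16]. We know of no earlier bound that has been proved to approach the minimum for an arbitrary initial design.

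Two other methods are relevant. Zhou, Fang and Ning [17] wrote the WD as a convex quadratic form in the run frequencies. Relaxing the frequencies to real numbers keeps all information on the initial design, but loses the cost of having few runs. The linear program of Delsarte [4], applied to energies in [1, 2, 3], sees this cost but has no fixed runs. We couple the two, in the manner of semidefinite relaxations of integer quadratic programs [13]. The main work is to prove that the coupled program is asymptotically exact.

Let $n_1$ be the number of new runs and $M$ the total number of factors. As in [14], the new runs are balanced in the initial factors. Our results are the following.

1. For every initial design with two- and three-level factors, the ratio of the new bound to the minimum is $1-O(\ln t/\sqrt t)$, where $t=M+\ln n_1$ and the constant is absolute. The error is exponentially small in $t$ unless $1.04^M<n_1<1.2^M$.
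2. The same holds for any numbers of levels, with a constant depending on the smallest of them. It also holds with blocking factors, and for each stage of a multi-stage design given the earlier stages. The multi-stage case with additional three-level factors was left open in [14].
3. In the setting of [14, Theorem 1], the program yields an explicit bound that is at least as large. For $n_1\ge4$ we determine exactly when it is strictly larger.

Section 2 states the main theorem, and Section 3 gives the explicit bound. Section 4 contains a construction and examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Lower bounds of WD for column augmented designs

A column with $q$ levels has entries in $\mathbb Z_q=\{0,\dots,q-1\}$. A design is U-type if each column takes its levels equally often, and $\mathcal U(n;q_1,\dots,q_m)$ denotes the U-type designs with $n$ runs. With level $x$ placed at $(2x+1)/(2q)$, the squared discrepancy of an $N\times M$ design is

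$$\mathrm{WD}(D)=-\Big(\frac43\Big)^M+\frac1{N^2}\sum_{i,j=1}^N\prod_{k=1}^M W_{q_k}(x_{ik}-x_{jk}),\qquad W_q(v)=\frac54+\Big(\frac vq-\frac12\Big)^2,\quad v\in\mathbb Z_q. \tag{1}$$

On $[0,1]$ we have $\frac54+(x-\frac12)^2=\frac43+\sum_{j\ne0}e^{2\pi \mathrm i jx}/(2\pi^2j^2)$. Hence $W_q$ has positive Fourier coefficients on $\mathbb Z_q$, and its mean is $\frac43+\frac1{6q^2}$.

### 2.1 Designs with additional three-level factors

**Definition 1.** Let $d_0$ be an $n\times m$ design with $m\ge1$ and $q_1,\dots,q_m\ge2$ levels, and let $r\ge0$. The class $\mathcal C_3$ consists of the designs

$$D_3=\begin{pmatrix}d_0&0_{n\times r}\\ d_1&d_2\end{pmatrix},\qquad d_1\in\mathcal U(n_1;q_1,\dots,q_m),\quad d_2\in\{0,1,2\}^{n_1\times r}.$$

In the subclass $\mathcal C_3'$, every column of $d_2$ has $n_1/2$ ones and $n_1/2$ twos.

We always assume that the class considered is nonempty and that $n_1>0$, so $n_1\ge2$. Write $\mathrm{WD}^*$ for the minimum over the class, $N=n+n_1$ and $M=m+r$.

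For $d_0\in\mathcal U(n;2^{m_1}3^{m_2})$, put $a=\ln\frac65$, $b=\ln\frac{27}{23}$, $\Lambda=(\frac54)^{m_1}(\frac{23}{18})^{m_2+r}$, and

$$\varphi_1=\frac{(am_1+br)(n_1-2)}{2(n_1-1)}+\frac{bm_2(n_1-3)}{3(n_1-1)},\qquad \varphi_2=\frac{am_1}2+\frac{bm_2}3,$$

$$C_0=-\Big(\frac43\Big)^M+\frac{n^2}{N^2}\Big(\frac32\Big)^r\Big\{\mathrm{WD}(d_0)+\Big(\frac43\Big)^m\Big\}+\frac{n_1}{N^2}\Big(\frac32\Big)^M .$$

Theorem 1 of [14] gives, on $\mathcal C_3'$,

$$\mathrm{WD}(D_3)\ge LBW_3=C_0+\frac{\Lambda}{N^2}\big\{n_1(n_1-1)e^{\varphi_1}+2nn_1e^{\varphi_2}\big\}. \tag{2}$$

The definition in [14] is that of $\mathcal C_3$. The restriction to $\mathcal C_3'$ is made in the discussion following it and is used in the proof. The bound (2) has three limitations.

**Proposition 1.**

(1) If $d_0$ is the full $2^m$ factorial, $n_1=n$ and $r=0$, then $LBW_3/\mathrm{WD}^*\to1/4$ as $m\to\infty$.

(2) Let $n=n_1$ be a multiple of 12 and $r=0$. There are two designs in $\mathcal U(n;2^3)$ with equal WD whose values of $\mathrm{WD}^*$ differ by at least a positive absolute constant. Thus no lower bound that depends on $d_0$ only through its parameters and $\mathrm{WD}(d_0)$ is asymptotically exact for all $d_0$.

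(3) Inequality (2) can fail on $\mathcal C_3$.

### 2.2 An asymptotically exact bound

We treat both classes together. The new runs lie in $\mathcal X=\prod_{k=1}^M\mathbb Z_{q_k}$, and $B$ is the set of columns in which they must be balanced. Let $\mu_0(x)$ be the frequency of the run $x$ in $d_0$, and put $K_k=W_{q_k}$ for $k\le m$. The remaining data are as follows.

- For $\mathcal C_3$, take $q_k=3$ and $K_k=W_3$ for $k>m$. Put $B=\{1,\dots,m\}$, $\mu(x,z)=\mu_0(x)1\{z=0\}$ and $c=0$.
- For $\mathcal C_3'$, identify the levels $1,2$ with $\mathbb Z_2$, and take $q_k=2$, $K_k(0)=\frac32$ and $K_k(1)=\frac{23}{18}$ for $k>m$. Put $B=\{1,\dots,M\}$, $\mu(x,z)=(\frac{23}{50})^r\mu_0(x)$ and
$$c=n^2\Big\{\Big(\frac32\Big)^r-\Big(\frac{529}{450}\Big)^r\Big\}\Big\{\mathrm{WD}(d_0)+\Big(\frac43\Big)^m\Big\}\ge0 .$$

Let $K(x)=\prod_kK_k(x_k)$ and $\kappa=K(0)=(3/2)^M$. For $\xi\in\mathcal X$, write
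$$\chi_\xi(x)=\exp\Big(2\pi \mathrm i\sum_k\xi_kx_k/q_k\Big),\qquad U(\xi)=\{k:\xi_k\ne0\},\qquad \hat f(\xi)=\sum_xf(x)\chi_\xi(x).$$
Then $K=\sum_\xi\theta_\xi\chi_\xi$ with every $\theta_\xi>0$. On real functions we therefore have the inner product

$$\langle f,g\rangle=\sum_{x,y}f(x)g(y)K(x-y)=\sum_\xi\theta_\xi\hat f(\xi)\overline{\hat g(\xi)},$$

whose norm is denoted by $\|\cdot\|$.

**Proposition 2.** If $w(y)$ is the frequency of $y$ among the new runs, then

$$\mathrm{WD}(D_3)=\Gamma(\|\mu+w\|^2),\qquad\text{where }\ \Gamma(E)=-\Big(\frac43\Big)^M+\frac{c+E}{N^2}.$$

Let $\mathcal W$ be the set of real functions $w\ge0$ on $\mathcal X$ that give mass $n_1/q_k$ to every level of every column $k\in B$. Its integer points are exactly the admissible follow-up designs. Define

$$Q=\min_{w\in\mathcal W}\|\mu+w\|^2,\qquad L=\min_{w,A}\Big\{\|\mu\|^2+2\langle\mu,w\rangle+\sum_xK(x)A(x)\Big\}. \tag{3}$$

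The second minimum is over $w\in\mathcal W$ and even functions $A\ge0$ on $\mathcal X$ satisfying

$$A(0)\ge n_1,\qquad \hat A(0)=n_1^2,\qquad \hat A(\xi)\ge|\hat w(\xi)|^2\ \text{ for all }\xi,\qquad \hat A(\xi)=0\ \text{ if }U(\xi)=\{k\},\ k\in B. \tag{4}$$

Both programs are convex and have compact feasible sets.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $d_0$ be any initial design, not necessarily U-type, and consider either $\mathcal C_3$ or $\mathcal C_3'$. Put $q=\min_{k\le m}q_k$, $t=M+\ln n_1$ and

$$\varepsilon=\begin{cases}\ln t/\sqrt t,&1.04^M<n_1<1.2^M,\\ e^{-t/81},&\text{otherwise.}\end{cases}$$

Then every design in the class satisfies $\mathrm{WD}(D_3)\ge\Gamma(L)$. Moreover,

$$\Gamma(L)\ge(1-Cq^2\varepsilon)\,\mathrm{WD}^*\qquad\text{and}\qquad \Big|\mathrm{WD}^*-\Gamma(Q)-\frac{n_1}{N^2}\Big(\frac32\Big)^M\Big|\le Cq^2\varepsilon\,\mathrm{WD}^*. \tag{5}$$

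The second estimate describes the minimum itself. To first order, it is the WD of the best continuous follow-up design plus a cost for discreteness that does not depend on the entries of $d_0$.

**Remark 1.** This cost cannot be dropped. For $d_0\in\mathcal U(2;2^m)$, $n_1=2$ and $r=0$, Lemma 1 in the Appendix gives $\Gamma(Q)/\mathrm{WD}^*\to1/2$ as $m\to\infty$.

### 2.3 Blocking factors and multi-stage designs

Now let the $n$ fixed runs comprise all earlier stages, with arbitrary levels in the $r$ additional columns. Suppose there are also $\nu\ge0$ blocking factors, each held at a prescribed level throughout the new stage. The part $(d_1\ d_2)$ of the new stage ranges over the same set as in $\mathcal C_3$.

**Proposition 3.** There are $\mu\ge0$ and $c\ge0$, independent of $(d_1\ d_2)$, for which Proposition 2 and Theorem 1 hold with
$$\Gamma(E)=-(4/3)^{M+\nu}+N^{-2}\{c+(3/2)^\nu E\}.$$

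The second blocking factor of [14] is zero initially and balanced on the new runs. It is covered by treating it as a constant two-level column of $d_0$.

## 3 An explicit bound based on non-orthogonality

The program (3) has $2|\mathcal X|$ variables. We now derive from it a bound that is cheap to evaluate. Let $d_0\in\mathcal U(n;2^{m_1}3^{m_2})$. Put $a_k=a$ for the two-level initial columns, and $a_k=b$ for all other columns.

If $n^{kl}_{ij}$ counts the level pair $(i,j)$ in columns $k,l$ of $d_0$, the non-orthogonality measure of [5] is
$$f^{kl}_{NOD}=\sum_{i,j}\big(n^{kl}_{ij}-n/(q_kq_l)\big)^2 .$$
Define $\gamma\ge0$, $s_1$, $s_2$ and $h$ by

$$\gamma^2=\frac2{n^2}\sum_{k<l\le m}a_ka_lf^{kl}_{NOD},\qquad s_2=\frac{a^2m_1}4+\frac{2b^2m_2}9,\qquad s_1=s_2+\frac{b^2r}4,\qquad h=\frac{am_1}2+\frac{2bm_2}3+\frac{br}2 .$$

Let $\Psi(z)=\int_0^1e^{zs}\,ds$, which equals $(e^z-1)/z$ for $z\neq0$. With $v_+=\max(v,0)$, put
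$$H(\varphi,v)=1+\varphi\,\Psi(\varphi+v_+/\varphi)\quad(\varphi>0),\qquad H(0,v)=1 .$$
Note that $H(\varphi,v)=e^\varphi$ for $v\le0$. Finally, let

$$v_1(u)=\frac{n_1}{n_1-1}\Big(s_1+u^2-\frac{h^2}{n_1-1}\Big),\qquad v_2(u)=s_2-\gamma u .$$

**Theorem 2.** For $d_0\in\mathcal U(n;2^{m_1}3^{m_2})$ and $D_3\in\mathcal C_3'$,
$$\mathrm{WD}(D_3)\ge\Gamma(L)\ge LB_2\ge LBW_3,$$
where

$$LB_2=C_0+\frac\Lambda{N^2}\min_{u\ge0}\big\{n_1(n_1-1)H(\varphi_1,v_1(u))+2nn_1H(\varphi_2,v_2(u))\big\}. \tag{6}$$

If $n_1\ge4$, then $LB_2>LBW_3$ if and only if

$$\gamma^2\Big(\frac{h^2}{n_1-1}-s_1\Big)<s_2^2. \tag{7}$$

An orthogonal array of strength two has $\gamma=0$, so it satisfies (7) for all $n_1$ and $r$.

**Remark 2.** Theorems 2 and 3 of [14] refine (2) for symmetrical initial designs. They use only the means of the coincidence numbers and the fact that these numbers are integers. Every feasible pair $(w,A)$ gives the same means, by the computation in the proof of Theorem 2. Hence $\Gamma(L)$ is also at least as large as those two bounds.

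**Proposition 4.** Let $d_0$ be the $n\times(n-1)$ two-level orthogonal array given by a Hadamard matrix of order $n\ge4$. Let $n_1=n$ and $r=\lambda(n-1)$, where $\lambda\ge0$ is an integer. Take $d_1=1-d_0$, and let $d_2$ consist of $\lambda$ copies of $1+d_0$. Then $\mathrm{WD}(D_3)=LB_2>LBW_3$. In particular, $D_3$ minimizes WD in $\mathcal C_3'$.

For $r=0$, the optimality also follows from the universal optimality of punctured Hadamard codes [3, Table I].

## 4 Construction algorithm and examples

The upper estimates behind Theorem 1 come from the following procedure.

**Algorithm 1.**

1. If $n_1\le1.04^M$, choose the new columns independently and stop. A column in $B$ is uniform among balanced columns, and any other column has independent uniform entries.
2. Otherwise find $w^*\in\mathcal W$ attaining $Q$, and draw $n_1$ independent runs from $w^*/n_1$.
3. Independently for each $k\in B$, sort the runs by their level in column $k$, breaking ties uniformly at random. Assign level 0 to the first $n_1/q_k$ runs, level 1 to the next $n_1/q_k$, and so on.

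**Example 1.** Take the initial design in $\mathcal U(12;2^53^7)$ from [14, Example 1], and let $n_1=12$. The sums of $f^{kl}_{NOD}$ over two-level, mixed and three-level pairs of columns are $4$, $44$ and $102$. Thus $\gamma\approx0.2369$. For $r=1,\dots,4$, the minimum in (6) occurs where $v_1(u)=0$. The table compares both bounds with the designs reported in [14].

| $r$ | $LBW_3$ | $LB_2$ | WD in [14] | $LBW_3/\mathrm{WD}$ | $LB_2/\mathrm{WD}$ |
|---|---|---|---|---|---|
| 1 | 13.900 | 14.119 | 14.4545 | 0.962 | 0.977 |
| 2 | 20.960 | 21.167 | 21.6406 | 0.969 | 0.978 |
| 3 | 31.836 | 32.008 | 32.6828 | 0.974 | 0.979 |
| 4 | 48.597 | 48.699 | 49.7171 | 0.977 | 0.980 |

For $n_1=6$, condition (7) fails and the two explicit bounds agree.

**Example 2.** Let $d_0$ be the 12-run Plackett–Burman design, with $n_1=12$ and $r=0$. Theorems 1 and 2 of [14] give $9.070$ and $9.136$. Our explicit bound gives $9.621$, which is the exact minimum by Proposition 4.

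## 5 Conclusion and discussion

For two- and three-level factors, Theorem 1 determines the minimum WD of column augmented designs up to a factor $1+o(1)$. This holds uniformly in the initial design and requires no relation between the numbers of runs and factors.

The constant $C$ has not been optimized, so (5) is not a useful numerical guarantee for small experiments. The program (3) is also practical only when the full grid is of moderate size. The bound $LB_2$ is cheap at every size, but we do not claim that it is asymptotically exact. We do not know whether the rate $\ln t/\sqrt t$ in the intermediate range can be improved.

## Appendix

We use Hoeffding's inequality [10] in the following form. If $Z$ is a sum of $j$ independent variables with values in $[0,1]$, then for $s\ge0$ each of $P(Z-\mathbb EZ\ge s)$ and $P(Z-\mathbb EZ\le-s)$ is at most $e^{-2s^2/j}$.

**Proof of Proposition 1.** (1) The Fourier coefficients of the kernel are positive, so a replicated full factorial is optimal. Thus $\mathrm{WD}^*=(11/8)^m-(4/3)^m$. Here
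$$C_0=\tfrac14(11/8)^m+\tfrac14(3/4)^m-(4/3)^m .$$
The remaining term of (2) is at most $\Lambda e^{\varphi_2}=(15/8)^{m/2}=o((11/8)^m)$.

(2) Let $n=12\lambda$, and consider the pairs $\{000,111\}$, $\{001,110\}$, $\{010,101\}$, $\{011,100\}$. The first design uses each run of these pairs $3\lambda,3\lambda,0,0$ times, respectively. The second uses them $4\lambda,\lambda,\lambda,0$ times.

Both designs are U-type, and their Fourier transforms vanish when $|U(\xi)|$ is odd. Their squared frequencies have the same sum, and $\theta_\xi$ depends only on $|U(\xi)|$. Parseval's identity therefore shows that their WD-values are equal.

The first design can be completed to a replicated full factorial. In any augmentation of the second, the run $000$ has relative frequency at least $\frac16=\frac18+\frac1{24}$. Since $\theta_\xi\ge8^{-3}$, Parseval's identity shows that its WD exceeds that of the full factorial by at least $8^{-3}\cdot8/24^2$. All these WD-values are at most $(3/2)^3$, which gives the last assertion.

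(3) Let $n=n_1=4$, $m=m_1=1$ and $r=96$. Let $d_2$ consist of eight copies of the twelve arrangements of $(0,1,1,2)^T$. Any two rows of $d_2$ agree in 16 places, and each row has 24 zeros. Since $e^{8b}>3.6$, formula (1) gives
$$\frac{N^2}{\Lambda}\{\mathrm{WD}(D_3)-C_0\}\le\tfrac65\big(12e^{16b}+32e^{24b}\big)<12e^{32b}\le n_1(n_1-1)e^{\varphi_1}.\qquad\square$$

**Proof of Proposition 2.** For $\mathcal C_3$ this is (1). For $\mathcal C_3'$, each additional column contributes a factor $\frac{23}{18}$ to a pair consisting of an old and a new run. It contributes the same factor $\frac{23}{50}(\frac32+\frac{23}{18})=\frac{23}{18}$ to $\langle\mu,w\rangle$.

To a pair of old runs the column contributes $\frac32$ in (1), but $2(\frac{23}{50})^2(\frac32+\frac{23}{18})=\frac{529}{450}$ in $\|\mu\|^2$. The constant $c$ corrects this difference. Pairs of new runs give $\|w\|^2$. $\square$

We need three lemmas for Theorem 1. They use no property of $\mu$ except $\mu\ge0$. Let $E^*$ be the minimum of $\|\mu+w\|^2$ over the integer points of $\mathcal W$, and put

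$$R=Q+n_1\kappa,\qquad R_0=\|\mu\|^2+n_1\kappa,\qquad \zeta=n_1\theta_0/\kappa .$$

For new runs $y_1,\dots,y_{n_1}$, the function $A(x)=\#\{(i,j):y_i-y_j=x\}$ has $\hat A=|\hat w|^2$ and satisfies (4). Also, every feasible pair has $\sum_xK(x)A(x)=\sum_\xi\theta_\xi\hat A(\xi)\ge\|w\|^2$. Hence

$$Q\le L\le E^*. \tag{8}$$

The mean $\bar K_k$ of $K_k$ lies in $[\frac43,\frac{25}{18}]$, and $\theta_0=\prod_k\bar K_k$. Therefore

$$1.08^M\le\kappa/\theta_0\le1.125^M. \tag{9}$$

**Lemma 1.** Each of $L$, $E^*$ and $R$ lies in $[R_0,(1+\sqrt\zeta+\zeta)R_0]$. Moreover, $R\le(1+\min\{1,1/\zeta\})L$.

*Proof.* The lower bounds follow from the nonnegativity of $K,\mu,w,A$ and from $A(0)\ge n_1$. Write $|\mu|=\sum_x\mu(x)$. Taking $w$ constant gives
$$R\le R_0+2|\mu|n_1\theta_0+n_1^2\theta_0 .$$

The same bound holds for $E^*$, by averaging over the designs in Step 1 of Algorithm 1, as in [7]. Indeed, each run is uniform, the columns are independent, and for $i\ne j$ and $k\in B$,
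$$\mathbb EK_k(y_{ik}-y_{jk})=\frac{n_1\bar K_k-3/2}{n_1-1}\le\bar K_k .$$

Since $\theta_0|\mu|^2\le\|\mu\|^2$, we have $2|\mu|n_1\theta_0\le2\sqrt\zeta\,\|\mu\|\sqrt{n_1\kappa}\le\sqrt\zeta R_0$. Also $n_1^2\theta_0\le\zeta R_0$. Together with (8), this proves the first assertion.

The second follows from $L\ge n_1\kappa$ and $L\ge Q\ge n_1^2\theta_0=\zeta n_1\kappa$. $\square$

The next lemma is the main step. It shows that the program pays for both $Q$ and $n_1\kappa$ even when they are of the same size. The proof uses an expansion over projections, as in [1, 6], and the standard noise operator [12].

**Lemma 2.** For $0<\delta<1$,
$$R\le\Big(1+\tfrac12\sqrt{e^{\delta^2M/9}-1}+e^{-\delta M/50}+2e^{-M/1250}\Big)L .$$

*Proof.* Let $(w,A)$ attain $L$. Draw a point from $w/n_1$, and replace each coordinate by a uniform one, independently with probability $\delta$. Let $w'/n_1$ be the resulting distribution. Then $w'\in\mathcal W$ and $\widehat{w'}(\xi)=(1-\delta)^{|U(\xi)|}\hat w(\xi)$. Thus

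$$R\le\|\mu\|^2+2\langle\mu,w'\rangle+\|w'\|^2+n_1\kappa. \tag{10}$$

*Expansion of the kernel.* For $S\subseteq\{1,\dots,M\}$, let
$$G_S(x)=(5/4)^{M-|S|}\prod_{k\in S}\big(K_k(x_k)-5/4\big)\ge0 .$$
For a set function $F$, put $K_F=\sum_SF(S)G_S$. The choice $F\equiv1$ gives $K$. Let $p_k=1-5/(4\bar K_k)$, so that $0<p_k\le1/10$. Let $\mathbf S$ be a random set containing each $k$ independently with probability $p_k$.

Write $U=U(\xi)$. The coefficient of $\chi_\xi$ in $G_S$ is zero unless $U\subseteq S$. In that case it equals $\theta_\xi\prod_{k\in S\setminus U}p_k\prod_{k\notin S}(1-p_k)$. Consequently

$$K_F=\sum_\xi\theta_\xi\,\mathbb E F(\mathbf S\cup U(\xi))\,\chi_\xi. \tag{11}$$

*The cross term.* Take
$$F_1(S)=(1-\delta)^{|S|}\prod_{k\notin S}\Big(1+\frac{\delta p_k}{1-p_k}\Big),\qquad F_2=(F_1-1)_+ .$$
The variable $F_1(\mathbf S)$ is a product of independent factors, each with mean 1 and variance $\delta^2p_k/(1-p_k)\le\delta^2/9$. In particular $\mathbb EF_1(\mathbf S\cup U)=(1-\delta)^{|U|}$, and (11) gives
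$$\langle\mu,w'\rangle=\sum_{x,y}\mu(x)w(y)K_{F_1}(x-y).$$

The function $F_2$ is nonincreasing under inclusion. Hence, for every $U$,
$$0\le\mathbb EF_2(\mathbf S\cup U)\le\mathbb EF_2(\mathbf S)=\tfrac12\mathbb E|F_1(\mathbf S)-1|\le\tau:=\tfrac12\sqrt{e^{\delta^2M/9}-1}.$$
Now $K_{F_1}\le K+K_{F_2}$ pointwise, and $\mu,w\ge0$. Applying (11) and the Cauchy–Schwarz inequality to $K_{F_2}$ yields

$$2\langle\mu,w'\rangle\le2\langle\mu,w\rangle+2\tau\|\mu\|\|w\|\le2\langle\mu,w\rangle+\tau L. \tag{12}$$

The last step uses $\|\mu\|^2+\|w\|^2\le L$.

*The last two terms.* Put $F_3(S)=1\{|S|>0.13M\}$ and $\eta=e^{-M/1250}$. Since $G_S(0)/\kappa=(1/6)^{|S|}(5/6)^{M-|S|}$, Hoeffding's inequality gives $K_{F_3}(0)\ge(1-\eta)\kappa$. Using $A\ge0$, $A(0)\ge n_1$ and $n_1\kappa\le L$, we obtain
$$n_1\kappa\le\sum_xK_{F_3}(x)A(x)+\eta L .$$
By (11) and $\hat A\ge|\hat w|^2$, it follows that
$$\|w'\|^2+n_1\kappa\le\eta L+\sum_\xi\theta_\xi\hat A(\xi)\Big[(1-\delta)^{2|U(\xi)|}+P\big(|\mathbf S\cup U(\xi)|>0.13M\big)\Big].$$

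Both terms in the bracket are at most 1. If $|U(\xi)|>M/100$, the first is at most $e^{-\delta M/50}$. Otherwise the second is at most $P(|\mathbf S|>0.12M)\le\eta$, because $\mathbb E|\mathbf S|\le M/10$. Therefore

$$\|w'\|^2+n_1\kappa\le\sum_xK(x)A(x)+(2\eta+e^{-\delta M/50})L. \tag{13}$$

Substituting (12) and (13) into (10) proves the lemma. $\square$

**Lemma 3.**
$$E^*\le\frac{n_1}{n_1-1}\exp\Big(8M\sqrt{\frac{\ln(2Mn_1)}{n_1}}\Big)R .$$

*Proof.* Let $w$ be the frequency function of a sample drawn as in Step 2 of Algorithm 1. Then
$$\mathbb E\|\mu+w\|^2=\|\mu\|^2+2\langle\mu,w^*\rangle+(1-1/n_1)\|w^*\|^2+n_1\kappa\le R .$$

For $k\in B$, let $Z_{kv}$ count the sampled runs whose level in column $k$ is less than $v$. Put $\Delta=\sqrt{n_1\ln(2Mn_1)}$. Since $q_k\le n_1$, Hoeffding's inequality and a union bound show that, with probability at least $1-1/n_1$,

$$|Z_{kv}-vn_1/q_k|\le\Delta\qquad\text{for all }k\in B,\ 0\le v\le q_k. \tag{14}$$

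We may therefore fix a sample satisfying (14) and $\|\mu+w\|^2\le n_1R/(n_1-1)$. Apply Step 3 to it. If the entry of run $j$ in column $k$ moves from $v$ to $v'$, put $e_{jk}=|v'-v|/q_k$. For $k\notin B$, put $e_{jk}=0$. We claim that $\mathbb Ee_{jk}\le5\Delta/n_1$.

Let $k\in B$ and $\ell=n_1/q_k$. The rank of the run is uniform on the integers in $(Z_{kv},Z_{k,v+1}]$, and it lies in $(v'\ell,(v'+1)\ell]$. So (14) gives $|v'-v|<1+\Delta/\ell$.

- If $\ell\le4\Delta$, then $e_{jk}\le(\ell+\Delta)/n_1\le5\Delta/n_1$.
- If $\ell>4\Delta$, then $|v'-v|\le1$. There are at least $\ell/2$ possible ranks, and at most $2\Delta$ of them lie outside $(v\ell,(v+1)\ell]$. Hence $\mathbb Ee_{jk}\le4\Delta/(\ell q_k)=4\Delta/n_1$.

This proves the claim.

Each $K_k$ is at least $5/4$ and changes by at most $1/q_k$ between cyclically adjacent arguments. Thus Step 3 multiplies the $k$th kernel factor of two new runs $i,j$ by at most $1+\frac45(e_{ik}+e_{jk})$. For a new run $j$ and a fixed point, the multiplier is at most $1+\frac45e_{jk}$.

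The columns are treated independently. Each nonnegative term of $\|\mu+w\|^2$ therefore grows in expectation by a factor of at most $(1+8\Delta/n_1)^M\le e^{8M\Delta/n_1}$. The resulting design is always admissible, which proves the lemma. $\square$

**Proof of Theorem 1.** The lower bound follows from (8) and Proposition 2. We show next that, with absolute implied constants,

$$E^*\le(1+O(\varepsilon))R,\qquad R\le(1+O(\varepsilon))L. \tag{15}$$

Suppose $n_1\le1.04^M$. Then $t\le1.04M$, and (9) gives $\sqrt\zeta\le(26/27)^{M/2}\le e^{-t/81}$. Lemma 1 gives (15).

Suppose instead that $n_1>1.04^M$. Then $M\le26\ln n_1$, so $n_1^{-1/3}\le e^{-t/81}=O(\varepsilon)$. Lemma 3 gives $E^*\le(1+O(n_1^{-1/3}))R$, which is the first inequality of (15). For the second there are two cases.

- If $n_1\ge1.2^M$, then $1.125^M\le n_1^{2/3}$. By (9), $1/\zeta\le n_1^{-1/3}$, and Lemma 1 applies.
- If $n_1<1.2^M$, then $M\le t\le1.2M$. For $M\ge200$, Lemma 2 with $\delta=25\ln M/M$ gives $R\le(1+O(\ln M/\sqrt M))L$. For $M<200$ we have $1+\ln2\le t\le240$, so $\varepsilon$ is bounded below and $R\le2L$ suffices.

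From (8) and (15), both $E^*-L$ and $|E^*-R|$ are $O(\varepsilon E^*)$.

It remains to compare $E^*$ with $\mathrm{WD}^*$. Keeping only the constant Fourier term in (1) gives
$$\mathrm{WD}^*+(4/3)^M\ge(4/3)^M\Big(1+\frac1{8q^2}\Big).$$
Since $c\ge0$, it follows that
$$E^*/N^2\le\mathrm{WD}^*+(4/3)^M\le(8q^2+1)\,\mathrm{WD}^* .$$
As $\mathrm{WD}^*=\Gamma(E^*)$ and $\Gamma$ has slope $N^{-2}$, both estimates in (5) follow. $\square$

**Proof of Proposition 3.** Let $x_1,\dots,x_n\in\mathcal X$ be the old runs without their blocking columns. Let $\beta_{ij}$ be the product of the kernel factors of the blocking columns for old runs $i,j$. Let $\beta_i$ be the same product for old run $i$ and any new run. By (1), the required expression holds with

$$\mu(x)=\Big(\frac23\Big)^\nu\sum_{i:x_i=x}\beta_i,\qquad c=\sum_{i,j}K(x_i-x_j)\Big\{\beta_{ij}-\Big(\frac23\Big)^\nu\beta_i\beta_j\Big\}.$$

The matrix in braces is a Schur complement of a positive semidefinite matrix, and $(K(x_i-x_j))$ is positive semidefinite. Hence $c\ge0$.

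Relations (8) and (15) hold for every $\mu\ge0$. The last step of the preceding proof applies with $(4/3)^{M+\nu}$ in place of $(4/3)^M$, and with slope $(3/2)^\nu N^{-2}$. $\square$

**Proof of Theorem 2.** Let $Z\ge0$ have mean $\varphi>0$ and variance $v$. Since $\Psi$ is convex, Jensen's inequality with weight $Z/\varphi$ gives

$$\mathbb Ee^Z=1+\varphi\,\mathbb E\big[(Z/\varphi)\Psi(Z)\big]\ge1+\varphi\,\Psi(\mathbb EZ^2/\varphi)=H(\varphi,v). \tag{16}$$

This is the classical two-moment bound (see [8]). The inequality $\mathbb Ee^Z\ge H(\varphi,v)$ also holds when $\varphi=0$.

Fix a feasible pair $(w,A)$. Let $A'=A-n_11_{\{0\}}$, which is nonnegative and has mass $n_1(n_1-1)$. Put $g(x)=\sum_{k\le M}a_k1\{x_k=0\}$, and let $g_0$ be the same sum over $k\le m$. Then $K=\Lambda e^g$. If $x_1,\dots,x_n$ are the runs of $d_0$, applying $\Gamma$ to the objective of $L$ gives

$$C_0+\frac\Lambda{N^2}\Big\{\sum_xA'(x)e^{g(x)}+2\sum_{i=1}^n\sum_yw(y)e^{g_0(x_i-y)}\Big\}. \tag{17}$$

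The centered function $\tilde g=g-\sum_ka_k/q_k$ satisfies $\tilde g(0)=h$ and
$$\tilde g=\sum_k\frac{a_k}{q_k}\sum_{U(\xi)=\{k\}}\chi_\xi .$$
Its square involves only characters with $|U(\xi)|\le2$. The constant term is $s_1$, and the coefficient of $\chi_\xi$ for $U(\xi)=\{k,l\}$ is $\omega_\xi=2a_ka_l/(q_kq_l)$. Define $u\ge0$ by
$$n_1^2u^2=\sum_{|U(\xi)|=2}\omega_\xi\hat A(\xi).$$
By (4), $\sum_xA(x)\tilde g(x)=0$ and $\sum_xA(x)\tilde g(x)^2=n_1^2(s_1+u^2)$. Under the normalized weights $A'$, the function $g$ therefore has mean $\sum_ka_k/q_k-h/(n_1-1)=\varphi_1$. Its variance is
$$\frac{n_1(s_1+u^2)-h^2}{n_1-1}-\frac{h^2}{(n_1-1)^2}=v_1(u).$$

Similarly, under the weights $w(y)/(nn_1)$, the variable $g_0(x_i-y)$ has mean $\varphi_2$ and variance
$$s_2+\frac1{nn_1}{\sum_\xi}'\omega_\xi\,\hat\mu_0(\xi)\overline{\hat w(\xi)} .$$
Here the sum is over those $\xi$ supported on exactly two initial columns. Since $d_0$ is U-type, Parseval's identity gives
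$$f^{kl}_{NOD}=\frac1{q_kq_l}\sum_{U(\xi)=\{k,l\}}|\hat\mu_0(\xi)|^2,$$
so $\sum'_\xi\omega_\xi|\hat\mu_0(\xi)|^2=n^2\gamma^2$. By the Cauchy–Schwarz inequality and $|\hat w|^2\le\hat A$, the variance is at least $s_2-\gamma u=v_2(u)$.

Now apply (16) to both sums in (17). Since $H$ is nondecreasing in $v$, we obtain $\Gamma(L)\ge LB_2$. Since $H(\varphi,v)\ge e^\varphi$, we also have $LB_2\ge LBW_3$.

If $n_1\ge4$, then $\varphi_1,\varphi_2>0$, and the minimum in (6) is attained. Thus $LB_2=LBW_3$ exactly when some $u\ge0$ has $v_1(u)\le0$ and $v_2(u)\le0$. These conditions read $u^2\le h^2/(n_1-1)-s_1$ and $\gamma u\ge s_2$. They can be met together exactly when (7) fails. $\square$

**Proof of Proposition 4.** Any two distinct rows of $d_0$ agree in $n/2-1$ places. Hence $g$ is constant on pairs of distinct new runs, and the first sum in (17) equals $n(n-1)e^{\varphi_1}$.

Row $i$ of $d_0$ and row $j$ of $d_1$ agree in $n/2$ places if $i\ne j$, and nowhere if $i=j$. Since $\varphi_2+s_2/\varphi_2=an/2$, the second sum equals
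$$n+n(n-1)e^{an/2}=n^2H(\varphi_2,s_2).$$
As $\gamma=0$, comparison with (6) gives $\mathrm{WD}(D_3)\le LB_2$. Theorem 2 gives equality, and (7) gives $LB_2>LBW_3$. $\square$
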